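# A Near-Tight Trade-Off Between Flow Statistics Collection Cost and Routing Quality in Undirected SDNs

Claude

*Autonomous unpublished manuscript*

***Abstract*— A software-defined network (SDN) controller collects flow statistics largely in order to route traffic well. We determine, up to polylogarithmic factors, how much the busiest switch must report for this purpose in the worst case. We consider undirected networks with $n$ switches, $\mu$ links, polynomially bounded capacities and splittable routing. Flow entries carry labels of polylogarithmic length, and a wildcard request returns one aggregate counter. Let $g_k=O(\min\{n^{1/k},\mu^{1/(k+1)}\})$ be the largest edge-to-vertex ratio of a graph with at most $n$ vertices, at most $\mu$ edges and girth above $2k$. We give a randomized algorithm that sends $\widetilde O(g_k)$ requests to each switch in a single round. With high probability, it then routes all traffic with maximum link load within a factor $(1+\epsilon)(2k-1)$ of the optimum. Conversely, when $g_k$ exceeds a large multiple of $\log n$, every fixed factor below $2k+1$ requires $\Omega(g_k)$ bits from some switch in some network, even with adaptive collection. On planar topologies, and on all topologies excluding a fixed minor, polylogarithmically many requests per switch give a factor $1+\epsilon$.**

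***Index Terms*— Flow statistics collection, wildcard, traffic engineering, sampling, girth.**

## I. INTRODUCTION

An SDN controller can balance link loads well when it knows the traffic. It learns the traffic by flow statistics collection (FSC), which consumes switch processing time and control bandwidth. Xu *et al.* [1] proposed wildcard-based requests to minimize the maximum cost of a switch, while covering either all flows or a prescribed fraction of them. In their simulations, asking for 80% of the flows lowered the cost by 52% and raised the maximum link load after re-routing by only about 5%.

This observation raises a more basic question. The fraction of covered flows is a substitute for the real objective, and it gives no guarantee on the resulting routes. *How much must each switch report so that the controller can route all traffic within a factor $\alpha$ of the optimum?*

The two extremes are understood. With $O(n)$ counters per switch, the controller reads the whole traffic matrix and routes optimally. With no statistics, it can use oblivious routing, whose best factor is $\Theta(\log n)$ [3], [4]. We show that between these extremes the cost follows the same law as the size of spanners and distance oracles [5], [6].

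Sampling the traffic and optimizing for the sample is not enough. A sample stands for much unseen traffic, and the optimal routing may place traffic on links that are too small for the sample to resolve. Our solution is to require every pair of switches to spread its traffic in proportion to its connectivity. The central step is to prove that this requirement costs little.

Throughout, $\widetilde O$ and $\widetilde\Theta$ hide factors polynomial in $\log n$ and $1/\epsilon$. All results use the model of Section II: undirected links, polynomially bounded capacities, splittable routing, and aggregate requests on labeled entries. The contributions are as follows.

1) We define the routing-oriented flow statistics collection (RO-FSC) problem and prove an unconditional lower bound. For fixed $k$ and $\epsilon$, a factor $2k+1-\epsilon$ needs $\Omega(g_k)$ bits from some switch in the worst case, once $g_k$ exceeds a large multiple of $\log n$ (Theorem 1).

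2) We present a one-round, polynomial-time algorithm, called S-FSC. With high probability it achieves a factor $(1+\epsilon)(2k-1)$ using $\widetilde O(g_k)$ requests per switch (Theorem 8). Thus the worst-case cost is $\widetilde\Theta(\sqrt\mu)$ for each fixed factor in $(1,3)$, and $\widetilde\Theta(\min\{n^{1/2},\mu^{1/3}\})$ for each fixed factor in $(3,5)$.

3) With a sufficiently large polylogarithmic budget per switch, the best worst-case factor is $\Theta(\log n/\log\log n)$ (Corollary 9).

4) On topologies excluding a fixed minor, the same algorithm achieves $1+\epsilon$ with $\widetilde O(1)$ requests per switch (Theorem 11).

The numbers of requests do not depend on the number of flows.

## II. PRELIMINARIES

### A. Network and Flow Models

The data plane is a connected simple undirected graph $G=(V,E)$ with $n\ge3$ switches and $\mu$ links. Link $e$ has an integer capacity $c_e\in[1,n^{C}]$, shared by its two directions, where $C\ge2$ is a constant. The controller knows $G$ and the capacities. We write $\kappa_{uv}$ for the capacity of a minimum cut between $u$ and $v$.

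Each flow has an entry, with a counter, at both of its end switches. For an unordered pair of distinct switches, $d_{uv}\ge0$ is the total size of the flows between them in the measurement period. The traffic matrix $d$ is arbitrary and unknown to the controller. It is fixed independently of the controller's random choices.

A *routing* $R$ gives each pair a probability distribution over simple paths between its switches. Let $R_{uv}(e)$ be the probability that the path uses $e$. The load factor of a link and the *load-balancing factor* of the routing are

$$l_e(R)=\frac1{c_e}\sum_{uv}d_{uv}R_{uv}(e),\qquad \eta(R)=\max_e l_e(R).$$

The optimum with full knowledge of $d$ is $\eta^*=\min_R\eta(R)$.

### B. Aggregate Wildcard Requests

When the controller installs an entry, it attaches a bit string called a *label*. A request fixes some label bits and leaves the others as wildcards. The switch replies with the sum of the counters of all matching entries. This abstracts the aggregate statistics request of OpenFlow with a cookie mask [2]. Unlike the requests in [1], which return each matching entry, every request here returns one number.

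Our labels have $O(\log^3n)$ bits. They are chosen without knowledge of the traffic and are never updated. When we measure cost in bits, we take the $d_{uv}$ to be integers of size at most $n^C$, so a reply has $O(\log n)$ bits.

### C. Routing-Oriented Flow Statistics Collection (RO-FSC)

In RO-FSC, the controller collects replies and then outputs a routing $R$ for all pairs. A scheme is *$\alpha$-competitive* if, for every $d$, we have $\eta(R)\le\alpha\eta^*$ with probability at least $2/3$. As in [1], the objective is to minimize the maximum cost of a switch.

Let $g_k(n,\mu)$ be the maximum of $|E(H)|/|V(H)|$ over simple graphs $H$ with at most $n$ vertices, at most $\mu$ edges, and no cycle of length at most $2k$. Such a graph on $\nu$ vertices has at most $\nu^{1+1/k}+\nu$ edges [7]. Hence

$$g_k(n,\mu)\le 1+\min\{n^{1/k},\mu^{1/(k+1)}\}.\tag{1}$$

This is tight up to a constant factor for $k=1,2,3,5$ [8], and for every fixed $k$ under the girth conjecture of Erdős. Our results do not use that conjecture.

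*Theorem 1:* Let $k\ge1$ and $0<\epsilon\le1$, and suppose that $g=g_k(n,\mu)\ge1800k^4\epsilon^{-2}\log_2(20n)$. There is a network with at most $n$ switches and at most $\mu$ links with the following property. If a $(2k+1-\epsilon)$-competitive scheme receives at most $B$ bits from each switch, then

$$B\ge\frac{\epsilon^3g}{172800\,k^5}-1 .$$

This holds for adaptive randomized schemes with arbitrary self-delimiting replies, even if every switch knows all of $d$.

The proof is given in the Appendix.

## III. ALGORITHM FOR RO-FSC

For $W\ge1$, we call a routing *$W$-spread* if

$$R_{uv}(e)\le Wc_e/\kappa_{uv}\qquad\text{for all pairs } uv \text{ and links } e.\tag{2}$$

Such routings exist by the max-flow min-cut theorem. Let $\eta_W\ge\eta^*$ be the least load-balancing factor of a $W$-spread routing.

We first describe the algorithm (*Section III-A*). We then show that $\widetilde O(W)$ requests per switch suffice to approach $\eta_W$ (*Section III-B*), and compare $\eta_W$ with $\eta^*$ (*Section III-C*).

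### A. Algorithm Design

The parameters are an integer $W\le n^{O(1)}$ and an accuracy $\epsilon\in[1/(10n),1/10]$. Set

$$b=\lceil\log_2n\rceil,\quad J=\left\lceil\log_2\frac{12bn^2W}{\epsilon^2}\right\rceil,\quad \xi=\ln(4n\mu),\quad T=\left\lceil\frac{60nb^2JW\xi}{\epsilon^3}\right\rceil .$$

Each of $b$, $J$ and $\xi$ is $O(\log n)$.

*1) Assigning Pairs to Switches:* We compute a Gomory–Hu tree of $G$ [9]. This is a weighted tree on $V$ in which $\kappa_{uv}$ is the least weight on the path from $u$ to $v$. Moreover, deleting a tree edge defines a cut of $G$ whose capacity is the weight of that edge.

Start with singleton components and insert the tree edges in nonincreasing order of weight. Suppose an edge of weight $\kappa$ joins components $A$ and $A'$, with $|A|\le|A'|$. For each $u\in A$, we form the *group* $s=\{uv:v\in A'\}$, owned by $u$. We put $\kappa_s=\kappa$ and $D_s=\sum_{uv\in s}d_{uv}$.

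*Lemma 2:* The groups partition the pairs, and each switch owns at most $b$ groups. Every pair $uv\in s$ has $\kappa_{uv}=\kappa_s$, and $D_s\le\eta^*\kappa_s$.

*Proof:* Each pair is joined exactly once. The component of $u$ at least doubles whenever $u$ receives a group. The tree path of a pair in $s$ consists of the new edge and earlier edges, which are no lighter. Finally, $A$ and $A'$ lie on opposite sides of the cut defined by the new edge, so all traffic of $s$ crosses a cut of capacity $\kappa_s$. □

We add empty groups so that every switch owns exactly $b$. Let $M$ be the maximum of $D_s/\kappa_s$ over nonempty groups. Then $M\le\eta^*$.

*2) Labels and Probes:* Give each switch $v$ a distinct $b$-bit identifier. Give it also a codeword of $O(J^2\log n)$ bits, such that any two codewords agree in at most a fraction $\frac12(1+1/J)$ of their positions. By Hoeffding's inequality, random codewords have this property with probability at least $1/2$, and the property can be checked.

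If $u$ owns the pair $uv$, each flow between $u$ and $v$ has the following label at $u$: a leading 1, the index of the group, the identifier of $v$, and the codeword of $v$. All other entries have a leading 0. Thus one request returns $D_s$.

A *probe* of a group $s$ with owner $u$ works as follows. Choose a level $j$ uniformly from $\{1,\dots,J\}$. Choose $j$ codeword positions and $j$ target bits, all independently and uniformly. Let $S$ be the set of switches $v$ with $uv\in s$ whose codeword has the target bit at each chosen position. If two targets conflict, $S$ is empty and nothing is sent.

The probe requests $\sum_{v\in S}d_{uv}$. For each identifier bit, it also requests the part of this sum in which that bit is 1. These are $b+1$ wildcard requests. Their replies determine, for every $uv\in s$, the number

$$y_v=\sum_{v'\in S}d_{uv'}\bigl(1-2\,\mathrm{ham}(v,v')\bigr),$$

where $\mathrm{ham}$ is the Hamming distance between identifiers. Define

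$$\theta_j=\frac{12bD_s}{\epsilon\,2^j},\qquad \psi_j(x)=\min\{\max\{x-\theta_j,0\},\theta_j\},\qquad \widehat d_{uv}=J2^j\psi_j(y_v).\tag{3}$$

The value $D_s$ is needed only to interpret the replies. All requests can therefore be sent at once.

*3) Route Computation:* The controller processes the probes one at a time and keeps a multiplicative weight on each link, in the manner of [10]. At every step it routes *all* pairs at minimum cost subject to (2). This is one minimum-cost flow computation per pair. The output is the average of these routings. The algorithm is described in Alg. 1.

---

**Algorithm 1** S-FSC: Sampling-Based FSC

1. **Step 1: One Round of Collection**
2. Choose groups $s_1,\dots,s_T$ independently and uniformly from the $nb$ groups. Fail if some switch owns $s_\tau$ for more than $2T/n$ indices $\tau$.
3. Request every $D_s$, and make one independent probe of each $s_\tau$.
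4. **Step 2: Computing the Routing**
5. If $M=0$, return any routing. Otherwise set $Z=12nb^2JWM/\epsilon$ and $w_e=1$ for all $e$.
6. **for** $\tau=1,\dots,T$ **do**
   - Set $p^\tau_e=w_e/\sum_{e'}w_{e'}$.
   - Let $R^\tau$ minimize the expected path length of each pair subject to (2), with link lengths $p^\tau_e/c_e$.
   - Using probe $\tau$, set $X^\tau_e=\dfrac{nb}{Zc_e}\sum_{uv\in s_\tau}\widehat d_{uv}R^\tau_{uv}(e)$.
   - Update $w_e\leftarrow w_e(1+\epsilon X^\tau_e)$.
7. Return $R=\frac1T\sum_\tau R^\tau$.

---

### B. Performance Analysis

We first show that a probe is bounded and almost unbiased.

*Lemma 3:* A probe of $s$ always satisfies $\sum_{uv\in s}\widehat d_{uv}\le J\theta_0$. For every $uv\in s$,

$$(1-\epsilon)d_{uv}-\theta_J\le\mathbb E\,\widehat d_{uv}\le d_{uv}.$$

*Proof:* For distinct $v,v''$ and any $v'$, we have $\mathrm{ham}(v,v')+\mathrm{ham}(v'',v')\ge1$. Hence $y_v+y_{v''}\le0$, and at most one estimate is nonzero. That estimate is at most $J2^j\theta_j=J\theta_0$.

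Fix $v$. If $v\notin S$, then $y_v\le0$. Since $\Pr[v\in S\mid j]=2^{-j}$,

$$\mathbb E\,\widehat d_{uv}=\sum_{j=1}^J\mathbb E[\psi_j(y_v)\mid j,\ v\in S].$$

The intervals $(\theta_j,2\theta_j]$ partition $(\theta_J,\theta_0]$, and $d_{uv}\le\theta_0$. Thus $\sum_j\psi_j(d_{uv})=\max\{d_{uv}-\theta_J,0\}$. As $y_v\le d_{uv}$ and $\psi_j$ is nondecreasing, the upper bound follows.

Conditioning on $v\in S$ leaves the chosen positions independent and uniform. So any other $v'$ lies in $S$ with conditional probability at most $2^{-j}(1+1/J)^j\le3\cdot2^{-j}$. Therefore

$$\mathbb E[d_{uv}-y_v\mid j,\ v\in S]\le 2b\cdot3\cdot2^{-j}D_s=\epsilon\theta_j/2 .$$

The function $\psi_j$ is 1-Lipschitz, so replacing $d_{uv}$ by $y_v$ loses at most $\epsilon\theta_j/2$ in expectation at level $j$. Nothing is lost if $\theta_j\ge d_{uv}$. The remaining values $\theta_j$ sum to at most $2d_{uv}$, which gives the lower bound. □

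*Theorem 4:* S-FSC runs in polynomial time and sends $O(W\epsilon^{-3}\log^5n)$ requests to each switch in one round. With probability at least $1-1/n$, its output satisfies $\eta(R)\le(1+6\epsilon)\eta_W$.

*Proof:* A switch receives at most $b+2(b+1)T/n$ requests. By the Chernoff bound, Line 2 fails with probability at most $ne^{-T/(3n)}\le1/(2n)$. We analyze the algorithm without this test and add that probability at the end. If $M=0$, there is no traffic, so assume $M>0$.

By (2) and Lemma 3, a probe of a nonempty group $s$ gives

$$0\le X_e^\tau\le\frac{nb}{Z}\cdot\frac{12bJD_s}{\epsilon}\cdot\frac W{\kappa_s}\le1.$$

Let $\bar X^\tau_e$ be the expectation of $X^\tau_e$ given the earlier probes, which determine $p^\tau$ and $R^\tau$. By (2), the additive errors $\theta_J$ of all pairs contribute at most $n^2\cdot2^{-J}\cdot12bWM/\epsilon\le\epsilon M$ to a load factor. Lemma 3 thus gives

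$$(1-\epsilon)l_e(R^\tau)-\epsilon M\le Z\bar X^\tau_e\le l_e(R^\tau).\tag{4}$$

The constraints (2) are separate for each pair. Hence $R^\tau$ minimizes $\sum_ep^\tau_el_e(\cdot)$ over $W$-spread routings, whatever $d$ is. It follows that

$$Z\langle p^\tau,\bar X^\tau\rangle\le\eta_W.\tag{5}$$

Step $\tau$ multiplies the total weight by $1+\epsilon\langle p^\tau,X^\tau\rangle$, and it multiplies $w_e$ by at least $(1+\epsilon)^{X^\tau_e}$. So every link satisfies

$$\ln(1+\epsilon)\sum_\tau X^\tau_e\le\ln\mu+\epsilon\sum_\tau\langle p^\tau,X^\tau\rangle.\tag{6}$$

Let $a=e^\epsilon-1$ and $a'=1-e^{-\epsilon}$. For $x\in[0,1]$, we have $e^{\epsilon x}\le1+ax$ and $e^{-\epsilon x}\le1-a'x$. Consequently, for any adapted sequence $Y_\tau\in[0,1]$ with conditional means $\bar Y_\tau$, both

$$\exp\Bigl(\epsilon\sum Y_\tau-a\sum\bar Y_\tau\Bigr)\quad\text{and}\quad\exp\Bigl(a'\sum\bar Y_\tau-\epsilon\sum Y_\tau\Bigr)$$

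are supermartingales. By Markov's inequality, except with probability $(\mu+1)e^{-\xi}\le1/(2n)$,

$$\epsilon\sum_\tau\langle p^\tau,X^\tau\rangle\le a\sum_\tau\langle p^\tau,\bar X^\tau\rangle+\xi,\qquad a'\sum_\tau\bar X^\tau_e\le\epsilon\sum_\tau X^\tau_e+\xi\quad\forall e.\tag{7}$$

We have $a/a'=e^\epsilon$, $\epsilon/\ln(1+\epsilon)\le1+\epsilon$ and $a'\ge0.9\epsilon$. Combining (5)–(7) gives

$$\frac ZT\sum_\tau\bar X^\tau_e\le e^{2\epsilon}\eta_W+\frac{5\xi Z}{\epsilon T}\le e^{2\epsilon}\eta_W+\epsilon M .$$

Finally, by (4) and $M\le\eta_W$,

$$l_e(R)\le\frac{e^{2\epsilon}+2\epsilon}{1-\epsilon}\,\eta_W\le(1+6\epsilon)\eta_W .\qquad\square$$

### C. The Cost of Spreading

We now construct a good spread routing. The construction uses $d$, but it is needed only in the analysis. We take a random forest together with a random sample of the paths of an optimal routing, and route every pair on a shortest path in their union. The routing is spread because each link is unlikely to be present. The work is to show that its paths are short.

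*1) A Random Forest:*

*Lemma 5:* For every $\Lambda>0$, there is a random forest $F\subseteq E$ that always joins all pairs with $\kappa_{uv}\ge\Lambda$ and satisfies $\Pr[e\in F]\le2c_e/\Lambda$ for all $e$.

*Proof:* We use the following form of the Steiner forest theorem of [11], [12]. Suppose a vector $x\ge0$ gives weight at least 1 to every cut that separates one of a given set of pairs. Then, for all lengths $\ell\ge0$, some forest joining these pairs has length at most $2\sum_e\ell_ex_e$.

The vector $x=c/\Lambda$ qualifies. By the minimax theorem, $2x$ dominates a convex combination of incidence vectors of such forests. □

*2) Critical Paths:* Fix $k\ge1$, link lengths $\ell\ge0$, and a forest $F$. Let $\Pi$ be a finite multiset of simple paths, each with its two ends joined by $F$. For any path $P$ whose ends are joined by $F$, let $\mathrm{dist}(P,\Pi)$ be the distance between those ends in the union of $F$ and the paths of $\Pi$. Define

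$$\varphi(P,\Pi)=\begin{cases}\mathrm{dist}(P,\Pi),&\text{if }\mathrm{dist}(P,\Pi)>(1+\epsilon)(2k-1)\ell(P),\\0,&\text{otherwise.}\end{cases}$$

For $Q\in\Pi$, write $\varphi_Q=\varphi(Q,\Pi-Q)$, where one copy of $Q$ is removed. We call $Q$ *critical* if $\varphi_Q>0$. A critical path satisfies

$$(2k-1)\ell(Q)<\frac{\varphi_Q}{1+\epsilon}\le\Bigl(1-\frac\epsilon2\Bigr)\varphi_Q,\qquad\varphi_Q\le\ell(F).\tag{8}$$

It also contains a link that lies on no other member of $\Pi$, since otherwise $\mathrm{dist}(Q,\Pi-Q)\le\ell(Q)$. So there are at most $\mu$ critical paths.

For $r>0$, put $\Pi_r=\{Q\in\Pi:\varphi_Q>r\}$ and $\delta=\epsilon r/(24k)$. Both ends of a member of $\Pi_r$ lie in a component of $F$ of length above $r$. Walk around each such component, traversing every link twice. Place two of its vertices in the same *cluster* if their first visits fall in the same interval $[i\delta,(i+1)\delta)$ of the walk.

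Vertices in one cluster are within distance $\delta$ in $F$. A component of length $L>r$ has at most $2L/\delta+1\le3L/\delta$ clusters. Hence the number $N_r$ of clusters satisfies

$$N_r\le n,\qquad N_r\le\frac{72k\,\ell(F)}{\epsilon r}.\tag{9}$$

For the given $\epsilon$, we call $G$ *$(k,\beta)$-sparse* if $|\Pi_r|\le\beta N_r$ for all $\ell$, $F$ and $\Pi$, and all positive $r\in[\ell(F)/\mu,\ell(F)]$.

*Lemma 6:* Every network is $(k,g_k(n,\mu))$-sparse.

*Proof:* Form a multigraph on the clusters, with one edge for each $Q\in\Pi_r$ joining the clusters of its ends. Suppose it has a cycle with at most $2k$ edges, where loops and parallel pairs count as cycles. Let $Q$ be a longest path on this cycle.

The ends of $Q$ are connected by the other paths on the cycle and at most $2k$ paths in $F$, each of length at most $\delta$. By (8) and $r<\varphi_Q$,

$$\varphi_Q\le(2k-1)\ell(Q)+2k\delta<\Bigl(1-\frac\epsilon2\Bigr)\varphi_Q+\frac\epsilon{12}\varphi_Q,$$

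a contradiction. So the multigraph is simple and has girth above $2k$. It has $N_r\le n$ vertices and at most $\mu$ edges, and the definition of $g_k$ applies. □

*3) The Spreading Theorem:*

*Theorem 7:* Suppose $G$ is $(k,\beta)$-sparse, with $\beta\ge1/2$. There is a value $W=O(\beta\epsilon^{-2}\log^2n)$, independent of $d$, such that every traffic matrix satisfies

$$\eta_W\le(1+2\epsilon)(2k-1)\eta^*.$$

*Proof:* First fix $\ell$, $F$ and $\Pi$. We use $|\Pi_r|\le\mu$ for $r<\ell(F)/\mu$, and sparsity together with (9) for larger $r$. This gives

$$\sum_{Q\in\Pi}\varphi_Q=\int_0^{\ell(F)}|\Pi_r|\,dr\le K\ell(F),\qquad K=1+\frac{72k\beta\ln\mu}{\epsilon}.\tag{10}$$

We may assume $d\ne0$, and scale $d$ so that $\eta^*=1$. Let $x_P$ be the traffic on path $P$ in an optimal routing, so that $\sum_{P\ni e}x_P\le c_e$. Divide the pairs into classes by the condition $\Lambda\le\kappa_{uv}<2\Lambda$, where $\Lambda$ is a power of 2. There are $I=O(\log n)$ classes. Set

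$$W=\max\left\{8,\ \left\lceil\frac{8IK}{\epsilon(2k-1)}\right\rceil\right\}=O(\beta\epsilon^{-2}\log^2n).$$

Fix lengths $\ell\ge0$ with $\sum_ec_e\ell_e=1$, and consider one class. Let $\mathcal P$ be the set of paths that the optimal routing uses for its pairs. Draw $F$ from Lemma 5. Independently for each $P\in\mathcal P$, put into $\Pi$ a Poisson number of copies of $P$ with mean $Wx_P/(4\Lambda)$.

Let $H$ be the union of $F$ and the paths of $\Pi$. Route each pair of the class, including those with no traffic, on a shortest simple path in $H$. This defines a distribution $R_{uv}$, and

$$R_{uv}(e)\le\Pr[e\in H]\le\frac{2c_e}\Lambda+\frac{Wc_e}{4\Lambda}\le\frac{Wc_e}{2\Lambda}\le\frac{Wc_e}{\kappa_{uv}}.$$

Thus (2) holds.

A Poisson variable $N$ with mean $\omega$ satisfies $\omega\,\mathbb Ef(N)=\mathbb E[Nf(N-1)]$ for every nonnegative function $f$. Apply this identity to the multiplicity of each $P$, and then use (10) and Lemma 5:

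$$\sum_{P\in\mathcal P}x_P\,\mathbb E\varphi(P,\Pi)=\frac{4\Lambda}W\,\mathbb E\sum_{Q\in\Pi}\varphi_Q\le\frac{4\Lambda}W\cdot K\cdot\frac2\Lambda=\frac{8K}W.\tag{11}$$

By definition, $\mathrm{dist}(P,\Pi)\le(1+\epsilon)(2k-1)\ell(P)+\varphi(P,\Pi)$. Multiply by $x_P$, take expectations, and sum over all paths and classes. Since $\sum_Px_P\ell(P)\le\sum_ec_e\ell_e=1$, we obtain

$$\sum_ec_e\ell_e\,l_e(R)\le(1+\epsilon)(2k-1)+\frac{8IK}W\le(1+2\epsilon)(2k-1).$$

The vector $(c_e\ell_e)_e$ is an arbitrary probability vector on $E$. The $W$-spread routings form a polytope on which each $l_e$ is linear. The minimax theorem completes the proof. □

We can now state the main result.

*Theorem 8:* For every integer $k\ge1$ and $\epsilon\in[1/n,1]$, there is a polynomial-time randomized scheme that sends

$$O\bigl(g_k(n,\mu)\,\epsilon^{-5}\log^7n\bigr)$$

aggregate wildcard requests to each switch in one round. For every traffic matrix, it outputs a routing with $\eta(R)\le(1+\epsilon)(2k-1)\eta^*$ with probability at least $1-1/n$.

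*Proof:* Apply Lemma 6, Theorem 7 and Theorem 4 with accuracy $\epsilon/10$, noting that $(1+0.6\epsilon)(1+0.2\epsilon)\le1+\epsilon$. The scheme takes the number $g_k(n,\mu)$ as a parameter. Any upper bound, such as (1), may be used in its place, with the corresponding cost. □

*Corollary 9:* Measure the cost in bits per switch.

(a) Fix $k\ge1$ and $\alpha\in(2k-1,2k+1)$. Suppose $g_k(n,\mu)\ge C_\alpha\log n$ for a sufficiently large constant $C_\alpha$. Over networks with at most $n$ switches and at most $\mu$ links, the optimal worst-case cost of an $\alpha$-competitive scheme lies between $\Omega(g_k(n,\mu))$ and $O(g_k(n,\mu)\log^8n)$.

(b) Fix $a\ge10$. With a cost of $\log^an$, the best worst-case competitive factor is $\Theta(\log n/\log\log n)$.

*Proof:* Part (a) combines Theorems 1 and 8. For the upper bound in (b), take $\epsilon=1$ and $k=\lceil\log n/\log\log n\rceil$. By (1), the cost is $O(\log^9n)$ bits.

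For the lower bound, take $k=\lfloor\log n/(2(a+7)\log\log n)\rfloor$ and $x=n^{1/(2k)}\ge\log^{a+7}n$. A random graph with edge probability $x/n$ has, in expectation, $x(n-1)/2$ edges and at most $n$ cycles of length at most $2k$. Deleting an edge from each such cycle shows that $g_k(n,n^2)\ge x/4$ for large $n$. By Theorem 1 with $\epsilon=1$, a factor $2k$ costs $\Omega(\log^{a+2}n)$ bits. □

### D. Discussion

- **Single-path routing.** The controller can assign each flow independently to one path drawn from $R$. If every flow has size at most a small constant times $\epsilon^2\eta^*\min_ec_e/\log n$, the Chernoff bound shows that this loses only another factor $1+\epsilon$ with high probability.

- **Full-duplex links.** Suppose each direction of a link has its own capacity $c_e$. Adding the two directions gives an undirected instance whose optimum is at most twice the original one. Our upper bounds then hold with the competitive factor doubled.

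- **Shorter labels.** The codewords may not fit in a 64-bit OpenFlow cookie. They can be dropped if $b+1$ rounds on the same counter values are allowed. A probe then descends through identifier prefixes, draws $v$ with probability $d_{uv}/D_s$, and sets $\widehat d_{uv}=D_s$. This also satisfies Lemma 3, with labels of $b+O(\log b)$ bits.

- **Scope.** The bounds are asymptotic. We have not optimized the logarithmic factors, and we make no claim about savings at present network sizes.

## IV. RO-FSC ON MINOR-FREE TOPOLOGIES

The lower bound relies on dense subgraphs. We now show that excluding a fixed minor removes the polynomial cost, even with unequal capacities and unbounded degrees.

The proof of Lemma 6 does not give this directly. Critical paths may cross one another, so the multigraph on the clusters need not be a minor of $G$. We instead count the information that critical paths carry, using distance labels.

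*Lemma 10 (Abraham and Gavoille [13]; Thorup [14] for planar graphs):* Fix $h$ and let $\gamma\in(0,1]$. Consider connected graphs on at most $n$ vertices with no $K_h$ minor and positive integer lengths bounded by a polynomial in $n$. The vertices of each such graph can be given strings of $O(\gamma^{-1}\log^2n)$ bits such that the strings of two vertices alone determine a number between their distance and $1+\gamma$ times their distance.

*Theorem 11:* Fix $h$, and suppose $G$ has no $K_h$ minor. For every $\epsilon\in[1/n,1]$, there is a polynomial-time randomized scheme that sends $O(\epsilon^{-6}\log^9n)$ aggregate wildcard requests to each switch in one round. For every traffic matrix, it achieves $\eta(R)\le(1+\epsilon)\eta^*$ with probability at least $1-1/n$.

*Proof:* As in Theorem 8, it suffices to show that $G$ is $(1,\beta)$-sparse with $\beta=O(\epsilon^{-1}\log^2n)$, for each accuracy $\epsilon\in[1/(10n),1/10]$.

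Fix $\ell$, $F$, $\Pi$ and a positive $r\in[\ell(F)/\mu,\ell(F)]$. Here $\delta=\epsilon r/24$. Choose one representative from each cluster. For every subset $Y\subseteq\Pi_r$, let $H_Y$ be the union of $F$ and the paths of $Y$. This is a subgraph of $G$, so it has no $K_h$ minor.

Round each link length up to a positive multiple of $\delta/n$. This increases any distance by at most $\delta$. By (8), all links of $H_Y$ had length at most $\ell(F)\le\mu r$. In units of $\delta/n$, the new lengths are therefore polynomially bounded integers. Apply Lemma 10 with $\gamma=\epsilon/4$ to each component of $H_Y$, using strings of a common length $\beta$.

We claim that the strings of the $N_r$ representatives determine $Y$. Take $Q\in\Pi_r$, and consider the distance estimate between the representatives of the clusters of its ends. These representatives lie in one component of $F$.

If $Q\in Y$, then by (8) the estimate is at most

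$$\Bigl(1+\frac\epsilon4\Bigr)(\ell(Q)+3\delta)\le\Bigl(1-\frac\epsilon4\Bigr)\varphi_Q+4\delta<\varphi_Q-2\delta,$$

where the last step uses $6\delta=\epsilon r/4<\epsilon\varphi_Q/4$.

If $Q\notin Y$, then $H_Y$ is contained in the union of $F$ and $\Pi-Q$. The estimate is then at least $\varphi_Q-2\delta$.

The threshold $\varphi_Q-2\delta$ does not depend on $Y$, so the claim holds. It follows that $2^{|\Pi_r|}\le2^{\beta N_r}$, which is the required sparsity. □

The distance labels occur only in this proof. The algorithm never computes them.

## V. RELATED WORKS

Pull-based collection has been studied with per-flow requests in OpenTM [15], per-switch requests in CeMon [16], and wildcard requests by Xu *et al.* [1]. These works collect statistics of individual flows and do not bound the quality of the resulting routes. We take from [1] the per-switch objective and the question of how partial statistics affect re-routing.

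Roughan, Thorup and Zhang [17] studied empirically how well a routing optimized for an estimated matrix serves the true one. Oblivious routing [3] uses no statistics. Semi-oblivious routing [18] fixes paths in advance but uses the demands to set their rates. Distributed methods such as [19] repeatedly change routes and observe link loads, whereas our scheme reads counters once before changing any route. In the coordination model of Cummings *et al.* [20], a coordinator who knows the whole instance sends a short message to agents who know their own demands. Here the information travels in the opposite direction.

The closest algorithmic work is that of Devanur *et al.* [10], who solve packing problems, including routing, from random samples by multiplicative weights. Their guarantee requires each sample to be small relative to the capacities it may use. Step 2 of S-FSC and its analysis follow this approach. Theorem 7 is what supplies the smallness condition in general networks at the optimal cost. Our probes combine subsampling as in precision sampling [21] with the bit tests of [22].

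Sampling by connectivity preserves cuts [23], and through the flow-cut gap it preserves multicommodity congestion within a logarithmic factor [24]. Vertex flow sparsifiers [25] compress the network rather than the traffic. The girth argument in Lemma 6 comes from spanners [6], and clustering along a tree comes from the analysis of their weight [26]. Identity (11) is a Poisson form of the sampling lemmas in [27], [28]. Kapralov and Panigrahy [29] used spanners of random subgraphs for spectral sparsification. The use of high-girth graphs for an information bound follows [5].

To our knowledge, the trade-off between collection cost and competitive factor, and the spreading theorem behind it, have not appeared before.

## VI. CONCLUSION

We have studied how much a switch must report for competitive splittable routing in undirected networks with polynomially bounded capacities. For every fixed factor above 1 that is not an odd integer, an extremal girth function determines the worst-case cost up to polylogarithmic terms, and one round of aggregate wildcard requests attains it. On minor-free topologies, polylogarithmic cost gives near-optimal routing. The cost at exactly odd factors, the best logarithmic factors, and guarantees for large unsplittable flows remain open.

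## APPENDIX
## PROOF OF THEOREM 1

*Proof:* We hide a few heavy pairs among many light ones. A competitive routing must send many pairs partly over their direct links, and none of those pairs may be heavy.

*The network.* Take a graph attaining $g=g_k(n,\mu)$. It has $\nu>2g$ vertices and $g\nu\le\mu$ edges. Keep a bipartite subgraph with at least half of the edges, delete a vertex of minimum degree, and then keep exactly $m_0=\lceil g\nu/4\rceil$ edges. The resulting graph $H_0$ has $\nu-1$ vertices and no cycle shorter than $2k+2$. Give its links capacity 1, and set

$$\alpha=2k+1-\epsilon,\qquad q=\lceil24k^2/\epsilon\rceil\le25k^2/\epsilon,\qquad p=\frac{\epsilon}{216k^2q}.$$

Add a hub $z$, joined to each vertex $v$ of $H_0$ by a link of capacity

$$c_{vz}=q\,\bigl\lceil6p\deg_{H_0}(v)+\log_2(10n)\bigr\rceil .$$

The network has $\nu\le n$ switches and $m_0+\nu-1\le g\nu\le\mu$ links. Using $\nu\le4m_0/g$ and the assumption on $g$, the total capacity $C_z$ of the hub links satisfies

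$$C_z\le12qpm_0+q\nu\log_2(20n)\le\frac{\epsilon m_0}{18k^2}+\frac{\epsilon m_0}{18k^2}=\frac{\epsilon m_0}{9k^2}.\tag{12}$$

In particular, $q$ and all capacities are at most $\nu^2$.

*The traffic.* Declare each edge $uv$ of $H_0$ *heavy* independently with probability $p$. Put $d_{uv}=q$ on heavy edges, $d_{uv}=1$ on the other edges of $H_0$, and $d_{uv}=0$ elsewhere. Call $d$ *regular* if every vertex $v$ of $H_0$ meets at most $c_{vz}/q$ heavy edges.

A binomial variable $X$ satisfies $\Pr[X\ge x]\le2^{-x}$ whenever $x\ge6\mathbb EX$. So $d$ is regular with probability at least $9/10$. For regular $d$, we can send heavy pairs through the hub and the other pairs over their direct links. Hence $\eta^*\le1$.

*What one routing can serve.* Fix a routing $R$. For an edge $e=uv$ of $H_0$, let $y_e=R_{uv}(e)$, and put

$$Y=\{e\in E(H_0):y_e\ge\epsilon/(8k)\}.$$

This set depends only on $R$. Say that $R$ *serves* $d$ if $d$ is regular and $\eta(R)\le\alpha$ under $d$. Suppose this is the case.

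A heavy edge has $qy_e\le\alpha<3k$, and so $y_e<\epsilon/(8k)$. Thus $Y$ contains no heavy edge.

Next, give length 1 to the links of $H_0$ and length $k+\frac12$ to the hub links. Between the ends of an edge of $H_0$, every simple path other than that edge has length at least $2k+1$. Each such pair has traffic at least 1, so

$$(2k+1)m_0-2k\sum_ey_e\le\alpha\Bigl(m_0+\bigl(k+\tfrac12\bigr)C_z\Bigr).$$

Since $\alpha(k+\frac12)\le\frac92k^2$, inequality (12) gives $\sum_ey_e\ge\epsilon m_0/(4k)$. Edges outside $Y$ contribute at most $\epsilon m_0/(8k)$ to this sum. Therefore $|Y|\ge\epsilon m_0/(8k)$.

It follows that every fixed routing $R$ satisfies

$$\Pr_d[R\text{ serves }d]\le(1-p)^{\epsilon m_0/(8k)}\le2^{-p\epsilon m_0/(8k)}.\tag{13}$$

*Counting outputs.* By averaging, we can fix the random choices of the scheme so that it succeeds with probability at least $2/3$ over $d$. Its output then serves $d$ with probability at least $2/3-1/10>1/2$.

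The controller receives at most $B\nu$ bits, so it has at most $2^{B\nu}$ possible outputs. By (13), $B\nu\ge p\epsilon m_0/(8k)-1$. Finally, $m_0\ge g\nu/4$ and $p\ge\epsilon^2/(5400k^4)$ give

$$B\ge\frac{p\epsilon g}{32k}-1\ge\frac{\epsilon^3g}{172800\,k^5}-1.\qquad\square$$
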